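# Closest and Farthest Extensions in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichte, Hecher, Mahmood, and Wang measure the diversity of two extensions of an argumentation framework by the size of their symmetric difference. Their complexity classification leaves open minimal diversity, most questions on preferred semantics, and the existence of close extensions under naive, semi-stable, and stage semantics.

We settle all of these cases. For every one of their semantics except conflict-free sets, we show that the small distances between extensions can encode any list of instances of a complete problem. Hardness of exact and below-$k$ diversity therefore holds for every constant $k\ge2$, and hardness of minimal diversity for every constant $k\ge 3$. We also determine the complexity of computing and of approximating minimal and maximal diversity. Above-$k$ diversity behaves differently: under preferred semantics it is $\Sigma_2^P$-complete when $k$ is part of the input, but lies in $\Theta_2^P$ for every constant $k$.

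## 1 Introduction

An argumentation framework (AF) in the sense of Dung [4] is a directed graph of arguments and attacks. A semantics assigns to it a collection of *extensions*, the sets of arguments that can be accepted together. Classical reasoning asks whether an argument belongs to some or to all extensions. This says little about how much the extensions disagree. Fichte, Hecher, Mahmood, and Wang [11] therefore call two extensions *$k$-diverse* if exactly $k$ arguments belong to just one of them.

**Example 1.** A family plans a trip. The arguments *train*, *bus*, and *car* attack each other. Both *train* and *bus* attack *parking* and *fuel*, and *car* attacks *tickets*. The preferred extensions are {*train*, *tickets*}, {*bus*, *tickets*}, and {*car*, *parking*, *fuel*}. The first two are 2-diverse, and the other pairs are 5-diverse. The smallest possible change of plan thus affects two arguments, and the largest affects five. ◁

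The main result of [11] is a complexity classification for eight semantics. It covers diversity equal to, below, or above $k$, as well as maximal diversity. Each problem has a variant Ext about all extensions and a variant Arg in which the two extensions must contain prescribed arguments. Three groups of cases remain unresolved there.

- For preferred semantics, above-$k$ Arg is stated as open. Above-$k$ Ext, below-$k$ Ext, and maximal diversity are not classified.
- Below-$k$ Ext has no hardness proof for naive, semi-stable, or stage semantics. The overview table of [11] lists the last two as $\Sigma_2^P$-complete. However, the theorem cited there (Theorem 19) omits this problem, and the preceding text explains that its reduction fails for it.
- Minimal diversity is left for future work under all semantics.

**Contributions.**

1. We resolve all these cases, which completes the classification (Theorem 4 and Table 1).
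2. For the seven semantics other than conflict-free sets, we prove hardness of exact and below-$k$ diversity for every constant $k\geq2$, and of minimal diversity for every constant $k\geq 3$ (Theorem 4).
3. Computing maximal diversity, and computing minimal diversity under these seven semantics, is complete for logarithmically many queries to NP or to $\Sigma_2^P$, depending on the semantics. Approximation within $n^{1-\varepsilon}$ is NP-hard or $\Sigma_2^P$-hard, respectively (Theorem 14).
4. We determine which above-$k$ problems keep their hardness for constant $k$, assuming that the polynomial hierarchy does not collapse (Theorem 15). For semi-stable semantics with constant $k\ge 1$ and stage semantics with constant $k\geq5$, the Ext variant is equivalent to the complement of Unique Optimal Clique (Theorem 17).

| Problem | conf | naiv | adm, comp, stab | pref | semi, stag |
|---|---|---|---|---|---|
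| exactly $k$ (Ext, Arg) | NP-c | NP-c | NP-c | $\Sigma_2^P$-c | $\Sigma_2^P$-c |
| below $k$ (Ext) | in P | NP-c † | NP-c | $\Sigma_2^P$-c † | $\Sigma_2^P$-c † |
| below $k$ (Arg) | in P | NP-c | NP-c | $\Sigma_2^P$-c | $\Sigma_2^P$-c |
| above $k$ (Ext, Arg) | NP-c | NP-c | NP-c | $\Sigma_2^P$-c † | $\Sigma_2^P$-c |
| Min (Ext, Arg) | in P | DP-c † | DP-c † | $\mathrm{DP}_2$-c † | $\mathrm{DP}_2$-c † |
| Max (Ext, Arg) | DP-c | DP-c | DP-c | $\mathrm{DP}_2$-c † | $\mathrm{DP}_2$-c |

*Table 1. The classification when $k$ is part of the input. Completeness results marked † are new. The other completeness results are due to [11].*

Statements marked (⋆) are proved in the appendix.

**Related Work.** Kim, Ordyniak, and Szeider [13] search for an extension near a *given* set or extension. They prove W[1]-hardness in the distance, and coNP-hardness at constant distance for preferred and semi-stable semantics. In our problems both extensions are unknown. Distances between solutions have also been studied for propositional formulas [1] and answer-set programs [9], with inapproximability results in the former case and bounded-query completeness in the latter.

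Two naive sets at distance two correspond to a *relating edge* of a graph. Deciding whether a given edge is relating is NP-complete [2], and our reduction for naive semantics adapts the SAT encodings for that problem (see [15]). We also build on the reductions of Dunne and Bench-Capon [5] and Dvořák and Woltran [7], and on a translation from [8]. Copying vertices to create a gap is a standard device, used for example in [12].

For $k\le 2$, above-$k$ Ext under preferred, semi-stable, or stage semantics only asks whether there is a second extension. Uniqueness of extensions was studied by Dvořák [6], and we claim no novelty for the $\Theta_2^P$ bound in that case. Buhrman and Thierauf [3] study whether Unique Optimal Clique is $\Theta_2^P$-complete.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\sqcup$ for disjoint union.

**Complexity Classes.** Let $\Sigma_1^P=\mathrm{NP}$. The class $\mathrm{DP}_\ell$ consists of the intersections of a $\Sigma_\ell^P$ language with a $\Pi_\ell^P$ language, and $\mathrm{DP}=\mathrm{DP}_1$. The class $\mathrm{FP}^{\Sigma_\ell^P[\log]}$ contains the functions computable in polynomial time with logarithmically many queries to a $\Sigma_\ell^P$ oracle. For $\ell=1$, the corresponding class of languages is $\Theta_2^P$.

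For decision problems we use polynomial-time many-one reductions. For functions we use metric reductions [14], which make one call to the target function with polynomial-time pre- and postprocessing.

Clauses and assignments are sets of literals. We reduce from two kinds of instances.

- A *level-1 instance* is a CNF $\varphi$ over variables $X$. It is *positive* if $\varphi$ is satisfiable.
- A *level-2 instance* is a CNF $\varphi$ over $X=Y\sqcup Z$ with $Z\ne\emptyset$. An assignment $\alpha$ to $Y$ is *blocking* if no assignment $\beta$ to $Z$ satisfies $\alpha\cup\beta\models\varphi$. The instance is *positive* if it has a blocking assignment.

Deciding whether a level-$\ell$ instance is positive is $\Sigma_\ell^P$-complete. Deciding whether the first of two instances is positive and the second is negative is $\mathrm{DP}_\ell$-complete.

Let $\iota(G)$ be the size of a maximum independent set of an $n$-vertex graph $G$. Deciding $\iota(G)\ge r$ is NP-complete, and deciding $\iota(G)=r$ is DP-complete [16]. Computing $\iota(G)$ is $\mathrm{FP}^{\mathrm{NP}[\log]}$-complete [14]. For every $\varepsilon>0$, approximating it within $n^{1-\varepsilon}$ is NP-hard [17].

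**Abstract Argumentation.** An AF is a pair $F=(A,R)$ with $A$ finite and non-empty and $R\subseteq A\times A$. The *range* $S^+$ of $S\subseteq A$ consists of $S$ and all arguments attacked by $S$. The set $S$ *defends* $x$ if it attacks every attacker of $x$. It is

- *conflict-free* (conf) if it attacks none of its members;
- *admissible* (adm) if it is conflict-free and defends its members;
- *complete* (comp) if it is admissible and contains every argument that it defends;
- *stable* (stab) if it is conflict-free and $S^+=A$;
- *naive* (naiv) or *preferred* (pref) if it is $\subseteq$-maximal among the conflict-free or admissible sets, respectively;
- *stage* (stag) or *semi-stable* (semi) if it is conflict-free or admissible, respectively, and its range is $\subseteq$-maximal among such sets.

We write $\sigma(F)$ for the extensions under semantics $\sigma$. A stable set is an extension under all eight semantics. Stage extensions are naive, and semi-stable extensions are preferred. The extensions of a disjoint union of AFs are the unions of one extension from each part [11, Lemma 24].

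The semantics pref, semi, and stag have *level* 2, and the other five have *level* 1. Verifying an extension is in P at level 1 and in coNP at level 2.

We view a simple graph as an AF in which each edge is a mutual attack. Its naive and its stable sets are both exactly its maximal independent sets. The graph $\mathrm{Lit}(X)$ consists of an edge $x\bar x$ for each $x\in X$, so its naive sets are the assignments to $X$.

## 3 Diversity Spectra in Abstract Argumentation

Each problem of [11] is a question about the set of distances that occur.

**Definition 2.** Let $d(S,T)=|S\triangle T|$. The *spectra* of an AF $F$ with arguments $a,b$ are

$$D_\sigma(F)=\{d(S,T)\mid S,T\in\sigma(F)\setminus\{\emptyset\},\ S\neq T\},$$

$$D_\sigma(F,a,b)=\{d(S,T)\mid S,T\in\sigma(F),\ a\in S,\ b\in T,\ S\ne T\}.$$

> **Input:** an AF $F$, a number $k$, and for Arg also arguments $a,b$. Let $D=D_\sigma(F)$ for Ext and $D=D_\sigma(F,a,b)$ for Arg.
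>
> **$k$-Div:** Is $k\in D$?
>
> **${}^{\le}k$-Div, ${}^{\ge}k$-Div:** Does $D$ contain a number $\le k$, respectively $\ge k$?
>
> **min-$k$-Div, max-$k$-Div:** Is $D$ non-empty with minimum $k$, respectively maximum $k$?

A statement without the suffix Ext or Arg applies to both variants. For Ext, the requirement $S\ne T$ is the reading used in the proofs of [11]. For Arg it does not affect our results, since $a$ and $b$ attack each other in all our lower bounds.

**Weights.** For $w\colon A\to\mathbb N_{\ge1}$, let $F^w$ contain $w(x)$ copies of each argument $x$. A copy of $x$ attacks a copy of $y$ iff $x$ attacks $y$. Let $S^w$ be the set of all copies of members of $S$. Then $d(S^w,T^w)=\sum_{x\in S\triangle T}w(x)$. Unspecified weights are 1.

**Lemma 3 (⋆).** For $\sigma\in\{\mathrm{naiv},\mathrm{stab},\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$, we have $\sigma(F^w)=\{S^w\mid S\in\sigma(F)\}$.

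## 4 Complexity of Reasoning about Diversity

**Theorem 4.** Let $\sigma\neq\mathrm{conf}$ be a semantics of level $\ell$.

1. The problems $k$-Div, ${}^{\le}k$-Div, and ${}^{\ge}k$-Div are $\Sigma_\ell^P$-complete. The first two remain so for every constant $k\ge2$.
2. The problems min-$k$-Div and max-$k$-Div are $\mathrm{DP}_\ell$-complete. The first remains so for every constant $k\ge3$.

For conf, the problems ${}^{\le}k$-Div and min-$k$-Div are in P, the problems $k$-Div and ${}^{\ge}k$-Div are NP-complete, and max-$k$-Div is DP-complete.

The constants are optimal for the five semantics of Lemma 3, unless the polynomial hierarchy collapses. Their extensions are pairwise incomparable, so distance 1 never occurs and min-2-Div coincides with 2-Div.

We prove the theorem in Sections 4.1–4.4. The following two translations isolate the mechanisms behind the reductions of [7] and [5], respectively.

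**Definition 5.** Let $H$ and $H'$ be disjoint non-empty graphs.

- Let $\mathcal T$ be a family of subsets of $V(H)$, called *targets*. The AF $\mathrm{Rg}(H,\mathcal T)$ adds to $H$ one self-attacking argument per target, attacked by the members of that target.
- Let $\mathcal C$ be a family of subsets of $V(H)\cup V(H')$. The AF $\mathrm{Df}(H,H',\mathcal C)$ adds to $H\sqcup H'$ one self-attacking argument per $C\in\mathcal C$. It is attacked by the members of $C$ and attacks all vertices of $H'$.

We write $\mathrm{hit}(I)$ for the family of targets that meet $I$.

**Lemma 6 (⋆).**

1. The semi-stable and the stage extensions of $\mathrm{Rg}(H,\mathcal T)$ coincide. They are the naive sets $M$ of $H$ for which $\mathrm{hit}(M)$ is $\subseteq$-maximal among all naive sets of $H$.
2. The preferred extensions of $\mathrm{Df}(H,H',\mathcal C)$ are the sets $M\cup M'$ that meet every member of $\mathcal C$, where $M\in\mathrm{naiv}(H)$ and $M'\in\mathrm{naiv}(H')$, together with the sets $M\in\mathrm{naiv}(H)$ for which no such $M'$ exists.

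The obstacle for small distances in [11] is that unintended pairs of extensions may be close. The next proposition controls all distances up to a chosen bound.

**Proposition 7.** Let $\sigma\ne\mathrm{conf}$ have level $\ell$. Suppose we are given $N$ in unary, a non-empty set $J\subseteq\{2,\dots,N\}$, and level-$\ell$ instances $(\varphi_j)_{j\in J}$ of total size $s$. In polynomial time one can construct an AF $F$ with $O(Ns)$ arguments, including mutually attacking arguments $a,b$, such that

$$D_\sigma(F)\cap[N]=D_\sigma(F,a,b)\cap[N]=\{j\in J\mid \varphi_j\text{ is positive}\}.$$

We first give the part of the proof that all semantics share. After renaming variables and adding unused ones, all instances have the same $X$ and, at level 2, the same $Y$ and $Z$.

Define a graph $K$ with vertices $a$, $b$, and a *block* $\{s_j\}\cup P_j$ for each $j\in J$, where $|P_j|=j-2$. Join $b$ to $a$ and to all vertices of all sets $P_j$. Also join any two vertices from different blocks.

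A naive set of $K$ meets exactly one block and contains the vertex $s_j$ of that block. It also contains exactly one of $a,b$. Hence the naive sets of $K$ are

$$U_j=\{a,s_j\}\cup P_j\quad\text{and}\quad V_j=\{b,s_j\}\qquad(j\in J),$$

and $d(U_j,V_j)=j$. Next, let

$$\mathcal C=\bigl\{\,C\cup\{s_i\mid i\in J\setminus\{j\}\}\ \bigm|\ j\in J,\ C\text{ a clause of }\varphi_j\,\bigr\}.$$

For every assignment $\theta$ to $X$ and $W\in\{U_j,V_j\}$,

$$W\cup\theta\text{ meets every member of }\mathcal C\iff\theta\models\varphi_j.\tag{1}$$

In an AF that contains $K$, call $a$, $b$, and the members of the sets $P_j$ *light*. Two distinct extensions form a *close pair* if they differ only in light arguments. The AF is *good* for $\sigma$ if

- every close pair has the form $\{U_j\cup E,V_j\cup E\}$ with $E$ disjoint from $K$, and
- such a pair exists for $j$ iff $\varphi_j$ is positive.

The vertices $s_j$ are not light. So a close pair has the required form whenever both of its members intersect $K$ in naive sets of $K$.

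In a good AF, give weight $N+1$ to every argument that is not light. A close pair keeps its distance $j\leq N$, with $a$ in one member and $b$ in the other. Every other pair of distinct extensions gets distance greater than $N$. For the semantics of Lemma 3, it therefore suffices to construct a good AF with $O(s)$ arguments outside $K$.

### 4.1 Conflict-free and Naive Semantics

Let $G$ be the graph obtained from $K\sqcup\mathrm{Lit}(X)$ by adding a vertex $v_C$ for every $C\in\mathcal C$. Join $v_C$ to the members of $C$ and to all light vertices except $b$.

**Claim 8.** For level-1 instances, $G$ is good for naive and stable semantics.

*Proof.* The two semantics coincide on graphs. Let $S,T$ be a close pair. If one of them contains some $v_C$, then both do. In that case neither contains a light vertex other than $b$. Thus $S\triangle T=\{b\}$, which contradicts maximality.

Hence $S$ and $T$ are naive sets of $K\sqcup\mathrm{Lit}(X)$. It follows that $\{S,T\}=\{U_j\cup\theta,V_j\cup\theta\}$ for some $j$ and some assignment $\theta$.

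Every set $U_j\cup\theta$ is naive in $G$, since $a$ is adjacent to all $v_C$. The set $V_j\cup\theta$ is naive in $G$ iff it meets every member of $\mathcal C$. By (1), this means $\theta\models\varphi_j$. ∎

For large distances at level 1 we use the shadow construction of [11, Theorem 8].

**Lemma 9.** From an $n$-vertex graph $G$ one can construct in polynomial time an AF $F$ with $2n+2$ arguments, including $a$ and $b$, such that $\max D_\sigma(F)=\max D_\sigma(F,a,b)=2\iota(G)+2$ for all eight semantics. For conf, both spectra contain $2r+2$ whenever $0\le r\le\iota(G)$.

*Proof.* Replace every vertex by two adjacent twins, join the twins of adjacent vertices, and add a disjoint edge $ab$. Conflict-free sets have at most $\iota(G)+1$ elements, which gives the upper bound.

An independent set of size $r$ has two disjoint copies. Adding $a$ to one and $b$ to the other gives conflict-free sets at distance $2r+2$. Both are stable if $r=\iota(G)$. ∎

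### 4.2 Admissible, Complete, and Stable Semantics

Claim 8 already covers stable semantics. We transfer the result with a translation in the style of [8]. Given $F=(A,R)$, obtain $\widehat F$ by adding a self-attacking argument $\hat x$ for every $x\in A$. It is attacked by $x$ and by the attackers of $x$ in $F$, and it attacks all of $A$.

**Lemma 10.** For $\sigma\in\{\mathrm{adm},\mathrm{comp},\mathrm{pref}\}$, we have $\sigma(\widehat F)\setminus\{\emptyset\}=\mathrm{stab}(F)$.

*Proof.* A non-empty admissible set of $\widehat F$ is a conflict-free subset of $A$ and must attack every $\hat x$. So it contains or attacks every $x\in A$ and is stable in $F$. Conversely, a stable set of $F$ is non-empty and is stable in $\widehat F$. ∎

Applying Lemma 10 to the weighted AF for stable semantics proves Proposition 7 for adm and comp.

### 4.3 Semi-stable, Stage, and Preferred Semantics

Now the instances have level 2. Throughout, $\alpha$ is an assignment to $Y$ and $\beta$ is an assignment to $Z$.

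**Claim 11.** The AF $\mathrm{Df}(K\sqcup\mathrm{Lit}(Y),\ \mathrm{Lit}(Z),\ \mathcal C\cup\{\{a\}\})$ is good for preferred semantics.

*Proof.* By Lemma 6 and (1), the preferred extensions are

- $V_j\cup\alpha$ for all $j$ and $\alpha$, since no $\beta$ meets $\{a\}$;
- $U_j\cup\alpha\cup\beta$ whenever $\alpha\cup\beta\models\varphi_j$;
- $U_j\cup\alpha$ whenever $\alpha$ is blocking for $\varphi_j$.

Literals are not light, and $Z\neq\emptyset$. So the close pairs are exactly the pairs $\{U_j\cup\alpha,V_j\cup\alpha\}$ with $\alpha$ blocking for $\varphi_j$. ∎

For the two range-based semantics, let $\mathcal T$ consist of the singleton of each literal over $Y$, the singletons $\{s_j\}$, the singleton $\{b\}$, and the *clause targets* $C\cup\{a\}$ for $C\in\mathcal C$.

**Claim 12.** The AF $\mathrm{Rg}(K\sqcup\mathrm{Lit}(X),\mathcal T)$ is good for semi-stable and stage semantics. If all instances are negative, then no extension contains $a$.

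*Proof.* We apply Lemma 6. The candidates are the sets $U_j\cup\alpha\cup\beta$ and $V_j\cup\alpha\cup\beta$, so close pairs have the required form. Candidates with different $(j,\alpha)$ hit incomparable families of targets. Hence we may fix $j$ and $\alpha$.

The set $U_j\cup\alpha\cup\beta$ hits all clause targets and misses $\{b\}$. The set $V_j\cup\alpha\cup\beta$ hits $\{b\}$, and by (1) it hits all clause targets iff $\alpha\cup\beta\models\varphi_j$. This has two consequences.

- For every $\beta$, the set $U_j\cup\alpha\cup\beta$ is an extension iff $\alpha$ is blocking for $\varphi_j$.
- For some $\beta$, the set $V_j\cup\alpha\cup\beta$ is an extension. Take any $\beta$ for which it hits a maximal family of clause targets.

Thus a close pair for $j$ exists iff $\varphi_j$ has a blocking assignment. The second statement follows from the first item. ∎

This finishes the proof of Proposition 7.

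We turn to large distances. In the usual reduction for preferred semantics, a blocking assignment yields a *small* extension. We turn this into a large distance with a heavy argument that belongs to every extension except the small ones.

**Proposition 13.** Let $\sigma$ have level 2. Suppose we are given $N\geq1$ in unary and level-2 instances of total size $s$. In polynomial time one can construct an AF $F$ with $O(Ns)$ arguments, including $a$ and $b$, and a number $c=O(s)$ such that

$$\max D_\sigma(F)=\max D_\sigma(F,a,b)=c+Nt,$$

where $t$ is the number of positive instances.

*Proof.* Call the largest distance between extensions the *diameter*. For a single instance $\varphi$, put $c_\varphi=2|X|+2$. We construct an AF whose diameter is $c_\varphi+N$ if $\varphi$ is positive and $c_\varphi$ otherwise. Weights are removed by Lemma 3. We write $\bar\alpha$ and $\bar\beta$ for complementary assignments.

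*Preferred semantics.* Let $H$ be $\mathrm{Lit}(Y)$ together with a disjoint edge $uv$. Let $H'$ be $\mathrm{Lit}(Z)$ together with an isolated vertex $g$ of weight $N+|Z|$. Take

$$\mathrm{Df}\bigl(H,H',\{C\cup\{v\}\mid C\in\varphi\}\bigr).$$

By Lemma 6, it has two kinds of preferred extensions.

- The *full* ones are $\alpha\cup\beta\cup\{v,g\}$ for all $\alpha,\beta$, and $\alpha\cup\beta\cup\{u,g\}$ for $\alpha\cup\beta\models\varphi$.
- The *short* ones are $\alpha\cup\{u\}$ for blocking $\alpha$.

Two extensions of the same kind have distance at most $c_\varphi$. A short and a full one have distance at most $2|Y|+2+|Z|+(N+|Z|)=c_\varphi+N$.

If $\alpha$ is blocking, then $\alpha\cup\{u\}$ and any $\bar\alpha\cup\beta\cup\{v,g\}$ attain the second bound. If $\varphi$ is negative, there is no short extension, and $\varphi$ has a model $\alpha\cup\beta$. Then $\alpha\cup\beta\cup\{u,g\}$ and $\bar\alpha\cup\bar\beta\cup\{v,g\}$ attain the first bound.

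*Semi-stable and stage semantics.* Let $H$ be the disjoint union of $\mathrm{Lit}(Y)$, a clique $\{z,z',\bar z,\bar z'\}$ for each $z\in Z$, and a triangle $\{u,v,v'\}$. Give $u$ weight $N+1$. Take $\mathrm{Rg}(H,\mathcal T')$ with the following targets:

- the singleton of each literal over $Y$;
- the set $\{v,v'\}$;
- for each clause $C$, the set $C\cup\{u\}$ together with the primed twins of the $Z$-literals of $C$.

Every extension picks one vertex from each of the $|X|+1$ cliques. So distances are at most $c_\varphi$ unless exactly one of the two extensions contains $u$. In that case they are at most $c_\varphi+N$.

We argue as in Claim 12, with $u$ in the role of $a$ and with $v,v'$ in the role of $b$. For every $\alpha$, some extension contains $\alpha\cup\{v\}$. Some extension contains $\alpha\cup\{u\}$ iff $\alpha$ is blocking.

Exchanging a vertex with its twin does not change the targets hit. Given an extension $S\supseteq\alpha$, take an extension containing $\bar\alpha\cup\{v\}$ and exchange twins until it is disjoint from $S$. The resulting distance is $c_\varphi+N$ if $u\in S$, and $c_\varphi$ otherwise. So the diameter is as required.

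*Combining the instances.* Let $F$ be the disjoint union of these AFs and an edge $ab$. Every part has an extension, so the diameters add up. A farthest pair has $a$ in one member and $b$ in the other. The statement follows with $c=2+\sum_\varphi c_\varphi$. ∎

### 4.4 Minimal and Maximal Diversity

*Proof of Theorem 4.* For membership of the three threshold problems in $\Sigma_\ell^P$, guess two sets and verify them. The minimum of $D$ is $k$ iff $D$ contains a number $\le k$ and no number $\le k-1$. The maximum is analogous. So both problems are in $\mathrm{DP}_\ell$.

For hardness, let $\sigma\ne\mathrm{conf}$ and apply Proposition 7 with $N=k$. For $k\ge2$, the choice $J=\{k\}$ proves hardness of $k$-Div and ${}^{\le}k$-Div. For $k\ge3$, take $J=\{2,k\}$. The minimum then equals $k$ iff $\varphi_k$ is positive and $\varphi_2$ is negative.

At level 1, Lemma 9 reduces "$\iota(G)\ge r$" to ${}^{\ge}k$-Div and "$\iota(G)=r$" to max-$k$-Div, with $k=2r+2$. For conf it also reduces "$\iota(G)\ge r$" to $k$-Div.

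At level 2, use Proposition 13 with $N=1$. A single instance and $k=c+1$ give hardness of ${}^{\ge}k$-Div. For the list $\varphi,\varphi,\psi$, the maximum is $c+2$ iff $\varphi$ is positive and $\psi$ is negative.

Finally, let $S\ni a$ and $T\ni b$ be distinct conflict-free sets, where for Ext we choose $a\in S$ and $b\in T$ arbitrarily. Pick $x\in S\triangle T$. Intersecting both sets with $\{a,b,x\}$ keeps them distinct and does not increase their distance. So for conf the minimum is found by inspecting all sets of size at most three. ∎

Minimal and maximal diversity are introduced in [11] as the tasks of computing the optimum. We classify these too, with output 0 for an empty spectrum. To *approximate within $\gamma$* means to output a number in $[\min D,\gamma\min D]$ or in $[\max D/\gamma,\max D]$, respectively.

**Theorem 14.** Let $\sigma$ have level $\ell$. The following holds for $\max D$ and, if $\sigma\ne\mathrm{conf}$, for $\min D$.

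1. Computing the value is $\mathrm{FP}^{\Sigma_\ell^P[\log]}$-complete.
2. For every $0<\varepsilon<1$, approximating it within $n^{1-\varepsilon}$ on AFs with $n$ arguments is $\Sigma_\ell^P$-hard, even if $D$ is promised to be non-empty.

Under the promise, the factor $n$ is trivial because $D\subseteq[n]$.

*Proof.* (1) Membership follows by binary search. Lemma 9 gives hardness for the maximum at level 1.

For the other cases we use an argument of Krentel [14]. Consider a polynomially clocked machine that makes exactly $q$ queries to a $\Sigma_\ell^P$ oracle, where $q$ is logarithmic in the input length. Call $z\in\{0,1\}^q$ *sound* if, in the run with answers $z$, every query answered by 1 belongs to the oracle.

The string $z^*$ of correct answers is the largest sound string, read as a binary number. Indeed, a larger string first deviates from $z^*$ by an incorrect 1.

Let $m=2^q$. For $i\in[m]$, the statement "some sound string has value at least $i-1$" is in $\Sigma_\ell^P$. Translate it into a level-$\ell$ instance $\psi_i$. Exactly $\psi_1,\dots,\psi_t$ are positive, where $t=z^*+1$. The output of the machine can be computed from $t$.

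For the minimum, apply Proposition 7 with $N=m+1$, placing $\psi_i$ at index $m+2-i$. The minimum is then $m+2-t$. For the maximum at level 2, Proposition 13 with $N=1$ gives the value $c+t$.

(2) For the maximum at level 1, Lemma 9 transfers the inapproximability of $\iota$. Its constant-factor losses are absorbed by decreasing $\varepsilon$.

Otherwise, let $\varphi$ be a level-$\ell$ instance. For the minimum, use Proposition 7 with $J=\{2,N\}$, $\varphi_2=\varphi$, and a fixed positive instance $\varphi_N$. The minimum is 2 if $\varphi$ is positive and $N$ otherwise. For the maximum, Proposition 13 gives $c+N$ or $c$, respectively.

Choose $p\ge2$, linear in the size of $\varphi$, such that $n\le Np$ and $c\le p$ for every $N$. Set $N=(2p^2)^{\lceil1/\varepsilon\rceil}$. In both constructions the two possible values differ by a factor of at least $N/p$, whereas

$$n^{1-\varepsilon}\le N^{1-\varepsilon}p\le N/(2p).$$

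So an approximation decides whether $\varphi$ is positive. ∎

### 4.5 Diversity Above a Constant

Our reduction for above-$k$ diversity under preferred semantics uses an unbounded threshold. This cannot be avoided unless the polynomial hierarchy collapses.

**Theorem 15.** Let $k\ge1$ be a constant.

1. ${}^{\ge}k$-Div is in P for conf and naiv.
2. ${}^{\ge}k$-Div is NP-complete for adm, comp, and stab, and NP-hard for pref.
3. ${}^{\ge}k$-Div-Arg is $\Sigma_2^P$-complete for semi and stag.
4. ${}^{\ge}k$-Div for pref, and ${}^{\ge}k$-Div-Ext for semi and stag, are in $\Theta_2^P$.

The idea for item 4 is that, once one extension on each side is known, a far pair has a short certificate. The certificate need not exhibit the pair itself.

Fix a map $\rho\colon2^A\to2^A$ and write $T\prec T'$ if $\rho(T)\subsetneq\rho(T')$. Let $\mathrm{Max}(\mathcal B)$ denote the $\prec$-maximal members of a family $\mathcal B$. A pair of sets is *far* if its distance is at least $k$.

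**Lemma 16.** Let $\mathcal B_1,\mathcal B_2\subseteq2^A$ and $S_i\in\mathrm{Max}(\mathcal B_i)$. Put $\mathcal N_i=\{T\in\mathcal B_i\mid d(T,S_{3-i})<k\}$. Then $\mathrm{Max}(\mathcal B_1)\times\mathrm{Max}(\mathcal B_2)$ contains a far pair iff one of the following holds.

- (i) For some $i$ and some $T\in\mathcal B_i\setminus\mathcal N_i$, no $T'\in\mathcal N_i$ satisfies $T\prec T'$.
- (ii) $\mathrm{Max}(\mathcal N_1)\times\mathrm{Max}(\mathcal N_2)$ contains a far pair.

*Proof.* Suppose that $T$ witnesses (i). Choose $T^*\in\mathrm{Max}(\mathcal B_i)$ with $T^*=T$ or $T\prec T^*$. In both cases $T^*\notin\mathcal N_i$, so $T^*$ and $S_{3-i}$ form a far pair.

Suppose that (i) fails. Then every member of $\mathcal B_i\setminus\mathcal N_i$ lies strictly below a member of $\mathcal N_i$. By transitivity, $\mathrm{Max}(\mathcal B_i)=\mathrm{Max}(\mathcal N_i)$ for both $i$. So a far pair exists iff (ii) holds. ∎

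*Proof of Theorem 15.* (1) It suffices to treat Arg, since for Ext we can try all $a,b$. A far pair of conflict-free sets stays far when restricted to $a$, $b$, and $k$ elements of its symmetric difference. So exhaustive search over sets of constant size suffices.

For naive sets $S,T$, each element of $S\triangle T$ is in conflict with a member of the set that omits it. A far pair therefore contains conflict-free subsets $S_0\ni a$ and $T_0\ni b$, each of size at most $2k+2$, such that at least $k$ elements of $S_0\cup T_0$ are in conflict with the other subset. Conversely, any naive supersets of such $S_0,T_0$ form a far pair. Exhaustive search again suffices.

(2) Let $H$ be $\mathrm{Lit}(X)$ together with a disjoint edge $ab$, and take $\mathrm{Rg}(H,\varphi)$ with the clauses of $\varphi$ as targets. Its stable sets are $\theta\cup\{a\}$ and $\theta\cup\{b\}$ for the models $\theta$ of $\varphi$. After giving $a$ weight $k$, a far pair exists iff $\varphi$ is satisfiable. For Arg, prescribe a copy of $a$ and the argument $b$. Lemma 10 transfers the hardness to adm, comp, and pref.

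(3) Use Claim 12 with $J=\{k+1\}$. A positive instance yields a pair at distance $k+1$. For a negative instance, no extension contains $a$.

(4) Let $\rho(S)=S$ for pref, and $\rho(S)=S^+$ for semi and stag. For Ext, let $\mathcal B_1=\mathcal B_2$ be the admissible sets (pref, semi) or the conflict-free sets (stag). For Arg under pref, let $\mathcal B_1$ and $\mathcal B_2$ be the admissible sets containing $a$ and $b$, respectively.

In each case, $\mathrm{Max}(\mathcal B_i)$ consists of the relevant extensions. The members of a far pair are distinct, hence incomparable and non-empty.

With an NP oracle, reject if some $\mathcal B_i$ is empty. Otherwise compute $r_i=\max\{|\rho(S)|\mid S\in\mathcal B_i\}$ by binary search. Every $S_i\in\mathcal B_i$ with $|\rho(S_i)|=r_i$ belongs to $\mathrm{Max}(\mathcal B_i)$.

One further query asks whether there are such $S_1,S_2$ for which (i) or (ii) holds. This is an NP query: each $\mathcal N_i$ can be listed by testing at most $(|A|+1)^{k-1}$ sets, and $T$ can be guessed. By Lemma 16, its answer is the answer to the problem. ∎

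For the range-based semantics we can identify the problem exactly. *Unique Optimal Clique* asks whether a graph has exactly one maximum clique.

**Theorem 17 (⋆).** The problem ${}^{\ge}k$-Div-Ext is many-one equivalent to the complement of Unique Optimal Clique for semi and every constant $k\ge1$, and for stag and every constant $k\ge5$.

## 5 Conclusion

With $k$ in the input, all five diversity problems of [11] are now classified for all eight semantics and both variants. Except for conflict-free sets, finding close extensions is already as hard as possible at distance two. Far preferred extensions reach the second level only for unbounded thresholds, unless the polynomial hierarchy collapses.

A finer question remains for constant thresholds. We place above-$k$ diversity in $\Theta_2^P$ for preferred semantics, and its Ext variant in $\Theta_2^P$ for stage semantics with $k\le4$, but we do not determine the exact complexity of these cases.

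## A Complete Proof Details

### A.1 Proof of Lemma 3

Let $\pi$ map each copy to its original. A set $E$ attacks a copy of $y$ in $F^w$ iff $\pi(E)$ attacks $y$ in $F$. Hence $E$ is conflict-free or admissible iff $\pi(E)$ is, and so iff $\pi(E)^w$ is.

Suppose that $E$ is conflict-free and omits a copy of some $x\in\pi(E)$. That copy is not attacked by $E$. Thus $\pi(E)^w$ is a proper superset of $E$ with a strictly larger range, and $E$ is not an extension under any of the five semantics.

So all extensions have the form $S^w$. In a maximality test, any competitor $E$ may likewise be replaced by $\pi(E)^w$. The lemma follows because $S\mapsto S^w$ preserves and reflects inclusion, and $(S^w)^+=(S^+)^w$. ∎

### A.2 Proof of Lemma 6

(1) The conflict-free sets are the independent sets of $H$. All attacks on their members are mutual, so they are admissible. Hence the two semantics coincide, and every extension is a naive set of $H$. The range of a naive set $M$ consists of $V(H)$ and the arguments for $\mathrm{hit}(M)$. Every independent set extends to a naive set without losing range, so it suffices to compare naive sets.

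(2) The conflict-free sets are the unions $I\cup I'$ of independent sets of $H$ and $H'$. Such a union is admissible iff $I'=\emptyset$ or $I\cup I'$ meets every member of $\mathcal C$.

Admissibility is preserved when $I$ is enlarged to a naive set of $H$. If $I'\neq\emptyset$, it is also preserved when $I'$ is enlarged to a naive set of $H'$. Every preferred extension therefore has the form $M$ or $M\cup M'$.

An admissible set $M\cup M'$ is maximal even among conflict-free sets, so it is preferred. Since naive sets of $H'$ are non-empty, $M$ itself is preferred iff no $M\cup M'$ is admissible. ∎

### A.3 Proof of Theorem 17

By complementing graphs, we may work with maximum independent sets in place of cliques. We start with a weighted version of the consistency graph of [10].

**Claim 18.** Given a Boolean circuit of fan-in at most two with $r$ output gates, one can construct in polynomial time a graph whose maximum independent sets are in bijection with the inputs that maximize the number of true outputs.

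*Proof.* For each gate, including the input gates, create one vertex for every valuation of the gate and its predecessors that respects the gate's function. Join two vertices if they disagree on some gate. The vertices of one gate form a clique. The independent sets that meet all these cliques are in bijection with the inputs.

Give weight $r+2$ to the vertices of an output gate that set this gate to true, and weight $r+1$ to all other vertices. Suppose there are $g$ gates. The set for an input weighs $(r+1)g$ plus the number of true outputs. An independent set that misses a clique weighs at most $(r+1)(g-1)+r<(r+1)g$. Finally, remove the weights by Lemma 3 for naive semantics. ∎

**From diversity to non-uniqueness.** Let $\mathcal B=\mathcal B_1=\mathcal B_2$ and $\rho$ be as in the proof of Theorem 15. Consider triples $(S,T,e)$ with $S,T\subseteq A$ and $e\in\{0,1\}$. Call such a triple *feasible* if $S\in\mathcal B$ and one of the following holds.

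- We have $e=0$ and $T=\emptyset$, and no lexicographically smaller $S'\in\mathcal B$ satisfies both $d(S,S')<k$ and $|\rho(S')|=|\rho(S)|$.
- We have $e=1$ and, for $S_1=S_2=S$, the set $T$ witnesses (i) or condition (ii) holds.

For constant $k$, feasibility is decidable in polynomial time. Build a circuit that has $|\rho(S)|+1$ true outputs on a feasible triple and none on any other triple.

Let $S_0$ be the lexicographically first member of $\mathcal B$ that maximizes $|\rho|$. Then $(S_0,\emptyset,0)$ is an optimal input. In every optimal input, $S$ maximizes $|\rho|$ and is therefore an extension.

If $F$ has a far pair of extensions, Lemma 16 gives a second optimal input $(S_0,T,1)$. If it has none, Lemma 16 excludes optimal inputs with $e=1$. Moreover, every extension then has distance less than $k$ from $S_0$, which excludes all other optimal inputs with $e=0$.

So the optimal input is unique iff there is no far pair. Claim 18 completes the reduction.

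**From non-uniqueness to diversity.** Let $G$ be a graph on $[n]$ with $n\geq1$. Define a graph $\Gamma$ on the tuples $(i,t,j,v)\in[n]\times[k]\times[n]\times[n]$. Such a vertex has *class* $(i,t)$, *rank* $j$, *position* $\min(i,j)$, and *entry* $v$.

Two distinct vertices with positions $p,p'$ and entries $v,v'$ are non-adjacent iff they have the same rank and one of the following holds:

- $p=p'$ and $v=v'$;
- $(p-p')(v-v')>0$ and $vv'\notin E(G)$.

Each class is a clique. Number the classes $Q_1,\dots,Q_r$, where $r=nk$. A *transversal* is an independent set that meets every class.

All vertices of a transversal have the same rank $j$. Their entries at positions $1,\dots,j$ list an independent set of $G$ in increasing order. Conversely, each independent set of size $j\geq1$ yields exactly one transversal of rank $j$.

Call a transversal *top* if its rank is $\iota(G)$. The top transversals correspond bijectively to the maximum independent sets of $G$. Two distinct transversals differ, for some $i$, in all $k$ classes $(i,t)$. So their distance is at least $2k$.

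*Semi-stable semantics.* For each class, add to $\Gamma$ a self-attacking argument that is attacked by this class and attacks all of $\Gamma$. For each $h\in[n]$, add a self-attacking argument $e_h$ that is attacked by the vertices of rank at least $h$.

The non-empty admissible sets are exactly the transversals. The range of a transversal of rank $j$ omits exactly $e_{j+1},\dots,e_n$. Hence the semi-stable extensions are the top transversals. A far pair exists iff there are at least two of them.

*Stage semantics.* Here we cannot use defence to force a set to meet every class. Instead, we arrange that a set missing a class has a smaller range than a slight variation of a transversal.

Extend $\Gamma$ by vertices $\omega_1,\dots,\omega_n$, where $\omega_j$ has rank $j$ and is adjacent to all vertices of other ranks. Define a graph $H$ with a *weak* copy of every vertex and a *strong* copy of every vertex other than the $\omega_j$. Join distinct copies of equal or adjacent vertices. Also join any two weak copies.

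We take $\mathrm{Rg}(H,\mathcal T)$ with the following targets $T_{q,h}$, for $0\le q\le r$ and $h\in[n+1]$.

- For $q\ge1$, the target $T_{q,h}$ contains the strong copies from $Q_q$ and the weak copies from $Q_q$ of rank at least $h$.
- The target $T_{0,h}$ contains all weak copies from $Q_1\cup\dots\cup Q_r$ and the copies of the $\omega_j$ with $j\ge h$.

For fixed $q$ these targets are nested. The *height* of an independent set at $q$ is the number of indices $h$ for which it meets $T_{q,h}$. Inclusion between families of targets hit is then the componentwise order on height vectors.

For a transversal $M$ of rank $j$, let $M_0$ consist of the strong copies of $M$ and the copy of $\omega_j$. For $q\ge1$, let $M_q$ consist of the weak copy of the member of $M$ in $Q_q$ and the strong copies of the other members. Each $M_q$ is independent. It is naive in $H$, since it contains a weak copy and a copy from every class. It has height $j$ at $q$ and height $n+1$ everywhere else.

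An independent set whose heights are all positive contains exactly one copy from each class and exactly one weak copy. So it is one of the sets $M_q$. An independent set of height 0 at $q$ lies strictly below $M_q$ for any transversal $M$. Since all ranks are at most $n$, the height vectors of $M_q$ and $M'_{q'}$ are incomparable for $q\ne q'$.

By Lemma 6, the stage extensions are therefore exactly the sets $M_q$ with $M$ top and $0\le q\le r$. If there is only one top transversal, all distances are at most $4<k$. If there are two, say $M$ and $M'$, then $d(M_0,M'_0)\ge2k$. Thus a far pair exists iff $G$ has more than one maximum independent set. ∎
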